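# Nearly Tight Bounds for Private Generalized Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized marginal is the convolution of a database over $\{0,1\}^d$ with a DNF of width $w$. Fawaz, Muthukrishnan and Nikolov release one under $(\varepsilon,\delta)$-differential privacy with mean squared error $2^{d(1-\Omega(1/(w\log w)))}$, up to a factor depending on $\varepsilon$ and $\delta$. We ask how far this can be improved.

When the database may hold $2^d$ users, the optimal worst-case error is $2^{d(1-\Theta(1/w))}$, up to the same factor. When it holds at most $n$ users and $d$ is unrestricted, the optimal worst-case error is $n^{1-1/M_w+o(1)}$, for fixed $w\ge2$, fixed $\varepsilon<1$, and $\delta\le 1/2$ with $\log(1/\delta)=n^{o(1)}$. Here $M_w$ is the best exponent of Fourier concentration for width-$w$ DNFs. In this second regime, the factor $\log w$ can be removed if and only if the width form of Mansour's conjecture is true. For $w=2$ we determine the error exponent exactly: it is $0.697\ldots$.

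Both results rest on a spectral lower bound for every convolution and every database size, which is tight up to a constant when $\varepsilon$ and $\delta$ are fixed.

## 1 Introduction

The noise that a private algorithm must add depends on the queries it answers. For convolutions, Fawaz, Muthukrishnan and Nikolov [7] showed that it is governed by the Fourier spectrum. Let the database be a histogram $x$ on a finite Abelian group of order $N$, and let $h$ be a public function on that group. Their algorithm releases $h*x$ with mean squared error $O(\varepsilon^{-2}\ln(1/\delta)\|\hat h\|_1^2)$. For small constant $\varepsilon$ and $\delta$, they prove it optimal within a factor $O(\log^4N)$.

They apply this algorithm to *generalized marginals*. Users have $d$ binary attributes, and $h$ is a DNF with at most $w$ literals per term, a $w$-DNF. The value $(h*x)(a)$ counts the users whose pattern of agreement with the record $a$ satisfies $h$. Adding noise to every cell of the histogram gives error $O(2^d)$. Using Mansour's concentration theorem, they obtain a saving of $2^{\Omega(d/(w\log w))}$ for any number of terms.

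This leaves two questions. Is the saving of the right order? And what happens when the number of users is far below $2^d$? We prove the following, for $0<\varepsilon<1$, $0<\delta\le1/2$ and $w\ge2$.

- **Every convolution (Theorems 4 and 5).** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the moduli of the Fourier coefficients of $h$. On databases of at most $n$ users, every private algorithm has error
$$\Omega\Big(\Big(\sum_{j\le n}\lambda_j\Big)^2+n\sum_{j>n}\lambda_j^2\Big).$$
This is tight up to a constant for fixed $\varepsilon,\delta$. In general it is tight up to $O(\varepsilon^{-2}\log(1/\delta)\sqrt{\log N})$.

- **Large databases (Theorem 6).** For $n\ge2^d$, the hardest $w$-DNF has error $2^{d(1-\Theta(1/w))}$, up to a factor $O(\varepsilon^{-2}\log(1/\delta))$. The algorithm of [7] attains this order in the exponent. On an explicit formula, no algorithm saves more than $O(2^{(5/4+o(1))d/w})$, where $o(1)$ refers to $w\to\infty$.

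- **Small databases (Theorems 7 and 8).** Fix $w$ and $\varepsilon$, let $\log(1/\delta)=n^{o(1)}$, and allow any $d$. The worst-case error is $n^{1-1/M_w+o(1)}$, where $2w-1<M_w=O(w\log w)$. The statement $M_w=O(w)$ is equivalent to the width form of Mansour's conjecture. For $w=2$ the error is $n^{2-2/p+o(1)}$, where $3^p+3=4^p$.

Thus the factor $\log w$ in [7] is an artifact of the analysis for large databases. For small databases, removing it by any algorithm would prove Mansour's conjecture. We do not settle that conjecture, and our constants in $\Theta(1/w)$ do not match.

**Related work.** For sufficiently large databases and fixed privacy parameters, factorization mechanisms are optimal up to constants, as shown by Edmonds, Nikolov and Ullman [6]. See also the nuclear norm bound of Henzinger, Upadhyay and Upadhyay [9]. The limit $n\to\infty$ of our first result is therefore known. Lebeda, Nikolov and Tang [13] find exactly optimal factorizations for marginals and product queries. The lower bounds of [2, 12] concern collections of ordinary marginals. None of these works determines the error of the hardest $w$-DNF.

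For small databases, Nikolov, Talwar and Zhang [19] gave an algorithm that is optimal up to polylogarithmic factors for any linear queries. Nikolov [18] reduced the ratio to a polynomial in $\log n$ and $\log N$. Our algorithm specializes their method of splitting the spectrum and projecting, and uses the Frank–Wolfe implementation of Dwork, Nikolov and Talwar [4]. Our improvement comes from the lower bound, which removes the dependence of the ratio on $n$ for every convolution. For $w$-DNFs we can instead remove its dependence on $N$, using the sparsification theorem of Gopalan, Meka and Reingold [8].

The lower bound combines the unpredictability of a single user, as in reconstruction attacks [3, 17], with the barrier method of Batson, Spielman and Srivastava [1]. Column selection, in the form of restricted invertibility, also underlies the lower bound in [18]. Our hard formulas use disjoint blocks of variables, a standard device for depth-three circuits [21]. Mansour [16] used read-once formulas to limit Fourier concentration. Lecomte and Tan [14] discuss his conjecture and prove it for formulas of small read.

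**Organization.** Section 2 gives definitions and the results we quote. Sections 3 and 4 prove the lower and upper bounds for arbitrary convolutions. Section 5 treats generalized marginals.

## 2 Preliminaries

*Notation.* We write $\log$ for the logarithm in base 2. For a matrix, $A^*$ is its conjugate transpose, $\|A\|_{op}$ its operator norm and $\|A\|_F$ its Frobenius norm.

### 2.1 Convolution

Let $G$ be a finite Abelian group of order $N\ge 2$. Real functions on $G$ carry the inner product $\langle f,g\rangle=\mathrm E_a f(a)g(a)$ and its norm $\|\cdot\|$. For a character $\chi$, put $\hat h(\chi)=\mathrm E_a h(a)\overline{\chi(a)}$. Then $\|h\|^2=\sum_\chi|\hat h(\chi)|^2$, and we write $\|\hat h\|_1=\sum_\chi|\hat h(\chi)|$.

A database is a vector $x$ of non-negative integers indexed by $G$. Its size is $\sum_tx(t)$. The convolution
$$(h*x)(a)=\sum_t x(t)h(a-t)$$
has Fourier coefficients $\hat h(\chi)\sum_tx(t)\overline{\chi(t)}$.

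Let $\lambda_1\ge\lambda_2\ge\cdots$ be the numbers $|\hat h(\chi)|$, padded with zeros, and let $\tau_k(h)=\sum_{j>k}\lambda_j^2$.

**Definition 1.** For an integer $n\ge1$,
$$K_n(h)=\max\Big\{\sum_\chi a_\chi|\hat h(\chi)| \;:\; 0\le a_\chi\le1,\ \sum_\chi a_\chi^2\le n\Big\}.$$

This norm is the interpolation $K$-functional between $\ell_1$ and $\ell_2$. It is at least $\lambda_1+\dots+\lambda_n$, and it equals $\|\hat h\|_1$ if $h$ has at most $n$ nonzero coefficients. By Cauchy–Schwarz,
$$K_n(h)\le\sum_{j\le k}\lambda_j+\sqrt{n\,\tau_k(h)}\qquad\text{for every }k\ge0.\tag{1}$$
The converse for $k=n$ is a case of Holmstedt's formula [10]. We need it in the following form.

**Lemma 1.** Write $h=u+v$, where $u$ contains the Fourier coefficients of modulus greater than $\lambda_{n+1}$. Then $\|\hat u\|_1\le K_n(h)$ and $n\tau_n(h)\le n\|v\|^2\le K_n(h)^2$.

*Proof.* Put $K=K_n(h)$. Since $u$ has at most $n$ nonzero coefficients, $\|\hat u\|_1\le K$ and $\tau_n(h)\le\|v\|^2$. Also $|\hat v(\chi)|\le\lambda_{n+1}\le K/n$. If $\sqrt n\|v\|>K$, then $a_\chi=\sqrt n|\hat v(\chi)|/\|v\|$ is feasible in Definition 1 and has value $\sqrt n\|v\|>K$, a contradiction. ∎

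### 2.2 Privacy Model and Accuracy

Two databases are neighbors if one results from the other by adding a user. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[\mathcal A(x)\in T]\le e^\varepsilon\Pr[\mathcal A(x')\in T]+\delta$$
for all neighbors $x,x'$ and all events $T$. **Throughout, $0<\varepsilon<1$ and $0<\delta\le1/2$.** Our lower bounds therefore also apply to $\delta=0$.

Set $\sigma=(4/\varepsilon)\sqrt{\ln(3/\delta)}$. Adding $\sigma$ times a standard Gaussian vector to a query of Euclidean sensitivity 1 is $(\varepsilon/2,\delta/2)$-private. Privacy parameters add under composition and are preserved by post-processing [5].

**Definition 2.** $\mathrm{OPT}_n(h)$ is the infimum, over $(\varepsilon,\delta)$-private algorithms, of the mean squared error
$$\max_{x\text{ of size at most }n}\mathrm E\,\|\mathcal A(x)-h*x\|^2.$$

### 2.3 The Spectrum of a DNF

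For generalized marginals, $G=(\mathbb Z/2\mathbb Z)^d$, and characters are indexed by sets $S\subseteq[d]$. Formulas take values in $\{0,1\}$, and $w\ge2$. A function $f$ is a $w$-CNF exactly when $1-f$ is a $w$-DNF. We quote three results. The first two are also proved in [20, Chapter 4].

**Theorem 1 ([15]).** There is a constant $c_1>0$ such that $\sum_{|S|>t}\hat h(S)^2\le2\cdot2^{-c_1t/w}$ for every $w$-DNF $h$ and every $t\ge0$.

**Theorem 2 ([16]).** There is a constant $C$ such that, for every $w$-DNF $h$ and $0<\eta\le1/2$, some $k\le\eta^{-Cw\log w}$ satisfies $\tau_k(h)\le\eta$.

**Theorem 3 ([8]).** For every $w$-DNF $h$ and $0<\eta\le1/4$, there is a $w$-DNF $h'$ with $(w\log(1/\eta))^{O(w)}$ terms and $\|h-h'\|^2\le\eta$.

The **width form of Mansour's conjecture** says that Theorem 2 holds with $k\le\eta^{-Cw}$. It implies the **size form**, which says that a DNF with $s\ge2$ terms has $\tau_k\le\eta$ for some $k\le s^{O_\eta(1)}$; see [14].

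## 3 Lower Bounds

This section proves the following bound, which loses no factor in $n$ or $N$.

**Theorem 4.** For every $h:G\to\mathbb R$ and every $n\ge1$,
$$\mathrm{OPT}_n(h)\ge K_n(h)^2/120.$$

We fix $n$ potential users and include each with probability $1/2$. Privacy leaves uncertainty about who is present. We choose the users' types so that this uncertainty is visible in $h*x$.

### 3.1 Uncertainty and Column Selection

**Lemma 2.** Fix $t_1,\dots,t_n\in G$, not necessarily distinct. Let $y$ be uniform on $\{0,1\}^n$, and let $Y$ be the output of a private algorithm on the database $\sum_jy_je_{t_j}$. Put $\xi=y-\mathrm E[y\mid Y]$ and $\Sigma=\mathrm E\,\xi\xi^T$. Then $\Sigma$ is invertible and $\operatorname{tr}\Sigma^{-1}\le30n$.

*Proof.* Fix $j$ and the remaining bits $y_{-j}$. Suppose a rule for guessing $y_j$ from $Y$ errs with probability $\alpha$ when $y_j=0$ and with probability $\beta$ when $y_j=1$. Privacy gives $1-\beta\le e^\varepsilon\alpha+\delta$ and $1-\alpha\le e^\varepsilon\beta+\delta$. Hence $(\alpha+\beta)/2\ge(1-\delta)/(1+e^\varepsilon)$. By rounding, every real function $\varphi$ satisfies
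$$\mathrm E\,(y_j-\varphi(y_{-j},Y))^2\ge\frac{1-\delta}{4(1+e^\varepsilon)}\ge\frac1{30}.$$

If $z\in\mathbb R^n$ has $z_j\ne0$, then $z^T\xi/z_j$ has the form $y_j-\varphi(y_{-j},Y)$. Thus $z^T\Sigma z\ge z_j^2/30$ for all $z$ and $j$, and $\Sigma$ is positive definite. Taking $z=\Sigma^{-1}e_j$ gives $(\Sigma^{-1})_{jj}\le30$. ∎

The next lemma is a version of the Kashin–Tzafriri column selection theorem. We include the barrier proof, following [1, 22].

**Lemma 3.** Let $b$ be a finitely supported random complex vector. Suppose $B=\mathrm E\,bb^*$ is nonzero, $B\preceq I$ and $\operatorname{tr}B\le n$. Then there are $b_1,\dots,b_n$ in its support, with repetition allowed, such that $\sum_jb_jb_j^*\preceq4nI$.

*Proof.* Let $\Phi_s(A)=\operatorname{tr}B(sI-A)^{-1}$. We maintain $A\prec sI$ and $\Phi_s(A)\le1/2$, starting from $A=0$ and $s=2n$. It suffices to add one vector while raising $s$ by 2.

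Put $R=((s+2)I-A)^{-1}$ and $\Delta=\Phi_s(A)-\Phi_{s+2}(A)$. The resolvent identity gives $\Delta\ge2\operatorname{tr}BR^2>0$. Moreover,
$$\mathrm E\,b^*RBRb\le\operatorname{tr}BR^2\le\Delta/2,\qquad \mathrm E\,b^*Rb=\Phi_{s+2}(A)<1/2.$$
So some $b$ in the support satisfies $b^*RBRb/\Delta+b^*Rb<1$. In particular $b^*Rb<1$, which gives $A+bb^*\prec(s+2)I$. By the Sherman–Morrison formula,
$$\Phi_{s+2}(A+bb^*)=\Phi_{s+2}(A)+\frac{b^*RBRb}{1-b^*Rb}\le\Phi_s(A).\qquad∎$$

### 3.2 Proof of Theorem 4

Assume $h\neq0$, and let $a$ attain the maximum in Definition 1. Write $\hat h(\chi)=\omega_\chi|\hat h(\chi)|$ with $|\omega_\chi|=1$. For $t\in G$, define the vector
$$b_t=\big(a_\chi\omega_\chi\overline{\chi(t)}\big)_\chi.$$
For uniform $t$, orthogonality of characters gives $\mathrm E\,b_tb_t^*=\operatorname{diag}(a_\chi^2)$. Lemma 3 yields $t_1,\dots,t_n$ such that the matrix $V$ with columns $b_{t_j}$ has $\|V\|_{op}\le2\sqrt n$.

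Let $U$ have entries $U_{\chi j}=\hat h(\chi)\overline{\chi(t_j)}$. Then $\operatorname{tr}V^*U=nK_n(h)$.

Run a private algorithm with error $\mathcal E$ on the random database of Lemma 2. The true answer has Fourier transform $Uy$. Conditional expectation minimizes squared error, so
$$\mathcal E\ge\mathrm E\|U\xi\|_2^2=\|U\Sigma^{1/2}\|_F^2.$$
By Cauchy–Schwarz and Lemma 2,
$$nK_n(h)\le\|V\Sigma^{-1/2}\|_F\,\|U\Sigma^{1/2}\|_F\le2\sqrt n\cdot\sqrt{30n}\cdot\sqrt{\mathcal E}.\qquad∎$$

## 4 Upper Bounds

The algorithm answers the large Fourier coefficients with the noise allocation of [7], and the remaining ones by projection, as in [19]. Below, $Z_1$ and $Z_2$ are independent standard Gaussian vectors for the inner product $\langle\cdot,\cdot\rangle$. A part of $h$ that vanishes is answered by zero.

> **Algorithm 1.**
> 1. Split $h=u+v$ as in Lemma 1.
> 2. Define $r$ by $\hat r(\chi)=(|\hat u(\chi)|/\|\hat u\|_1)^{1/2}$, and compute $Y_1=r*x+\sigma Z_1$. Obtain $\tilde y_1$ by multiplying $\hat Y_1(\chi)$ by $\hat u(\chi)/\hat r(\chi)$ on the support of $\hat u$, and by zero elsewhere.
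> 3. Compute $Y_2=v*x+\sigma\|v\|Z_2$. Let $P$ be the convex hull of $0$ and the translates of $nv$. Obtain $\tilde y_2\in P$ by $n$ Frank–Wolfe steps for minimizing $\|Y_2-y\|^2$ over $P$.
> 4. Output $\tilde y_1+\tilde y_2$.

**Theorem 5.** Algorithm 1 is $(\varepsilon,\delta)$-private and uses $O(nN\log N)$ arithmetic operations. On databases of size at most $n$, its error is at most
$$\big(\sigma^2+2\sigma\sqrt{2\ln(N+1)}+16\big)K_n(h)^2.$$
If $n\ge N$, its error is $\sigma^2\|\hat h\|_1^2$. In addition, for every $n$,
$$\mathrm{OPT}_n(h)\le(\sigma^2+2/\delta)K_n(h)^2.\tag{2}$$

Inequality (2) shows that Theorem 4 is tight up to a constant for fixed $\varepsilon,\delta$. Algorithm 1 is the relevant one when $\delta$ is small, for instance $\delta\ll1/n$.

*Proof.* **Privacy.** The queries $r*x$ and $v*x$ have sensitivities $\|r\|=1$ and $\|v\|$. Each release is therefore $(\varepsilon/2,\delta/2)$-private.

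**Running time.** A Frank–Wolfe step maximizes a linear function over the vertices of $P$. This takes one convolution, computed by the Fast Fourier Transform.

**Accuracy.** The two parts have disjoint Fourier supports, so their errors add. The first has error
$$\sigma^2\sum_{\hat u(\chi)\ne0}|\hat u(\chi)|^2/\hat r(\chi)^2=\sigma^2\|\hat u\|_1^2.$$

For the second, $y=v*x$ lies in $P$, and $P$ has diameter at most $2n\|v\|$. After $n$ steps, the objective exceeds its minimum by at most $4\operatorname{diam}(P)^2/(n+2)\le16n\|v\|^2$, by [11, Theorem 1]. Expanding $\|Y_2-\tilde y_2\|^2\le\|Y_2-y\|^2+16n\|v\|^2$ gives
$$\|\tilde y_2-y\|^2\le2\sigma\|v\|\langle Z_2,\tilde y_2-y\rangle+16n\|v\|^2.$$
Here $\mathrm E\langle Z_2,y\rangle=0$. The bound on the expected maximum of $N+1$ Gaussians gives $\mathrm E\langle Z_2,\tilde y_2\rangle\le n\|v\|\sqrt{2\ln(N+1)}$. Lemma 1 now yields the first claim. If $n\ge N$, then $v=0$.

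**Inequality (2).** Replace step 3 by the folklore sampling mechanism. Keep each user independently with probability $\delta/2$, and release $2/\delta$ times the convolution of $v$ with the sample. This is $(0,\delta/2)$-private and unbiased, and its error is at most $2n\|v\|^2/\delta$. ∎

## 5 Applications to Generalized Marginal Queries

Let $W_w(d,n)$ be the maximum of $\mathrm{OPT}_n(h)$ over $w$-DNFs on $d$ attributes, and let $W_w(n)=\sup_dW_w(d,n)$.

We repeatedly use the fact that the product of $w$-CNFs on disjoint variables is a $w$-CNF. Its Fourier coefficients are the products of those of the factors.

### 5.1 Large Databases

**Theorem 6.** Let $m=\min(n,2^d)\ge4$.

1. There are numbers $\gamma_w\le6/w$, with $w\gamma_w\to5/4$ as $w\to\infty$, such that $W_w(d,n)=\Omega(m^{1-\gamma_w})$. The implied constant is absolute.
2. For each $0<\alpha\le1$ there is $c_\alpha>0$ such that $W_w(d,n)=O(\sigma^2\sqrt d\,m^{1-c_\alpha/w})$ whenever $n\ge2^{\alpha d}$. For $n\ge2^d$, the factor $\sqrt d$ can be omitted.

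*Proof.* **The lower bound.** We build blocks from the inner product function. It has a flat spectrum, and on a typical input its value is certified by about $5/8$ of its variables. Put
$$k_w=\max\Big\{\lfloor w/2\rfloor,\ \Big\lfloor\tfrac45\big(w-\sqrt{w\ln w}\big)\Big\rfloor\Big\}.$$

Take $k$ pairs of variables, where $1\le k\le k_w$. Let $\nu$ count the pairs equal to $(1,1)$, and define
$$g_k=\mathbf 1[\nu\text{ is odd and }\nu\le w-k].$$
Given an input with $g_k=1$, fix both variables of each pair equal to $(1,1)$, and one zero in every other pair. These $k+\nu\le w$ literals determine $\nu$. So $g_k$ is a $w$-DNF, and $f_k=1-g_k$ is a $w$-CNF.

On a uniform input, $\nu$ is binomial with parameters $k$ and $1/4$. If $k\le w/2$, then $\nu>w-k$ is impossible. Otherwise $k\ge2$, $w\ge3$ and $w-5k/4\ge\sqrt{w\ln w}$, and Hoeffding's inequality gives $\Pr[\nu>w-k]\le w^{-2}$. Since $\Pr[\nu\text{ odd}]=(1-2^{-k})/2$, in both cases
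$$\mathrm E\,g_k\ge\tfrac12(1-2^{-k})-w^{-2}\qquad\text{and}\qquad\mathrm E\,g_k\ge\tfrac14.$$

Every Fourier coefficient of $(-1)^\nu$ has modulus $2^{-k}$, and its mean is $2^{-k}$. Therefore
$$2^{-k}\|\hat f_k\|_1\ge\langle f_k,(-1)^\nu\rangle=2^{-k}+\mathrm E\,g_k\ge\rho,\qquad\text{where }\rho=\tfrac12-w^{-2}\ge\tfrac14.$$

Now take $\ell=\lfloor\frac12\log m\rfloor$ pairs of attributes. Divide them into $\lceil\ell/k_w\rceil$ blocks of at most $k_w$ pairs. Let $f$ be the product of the corresponding functions $f_k$, and let $h=1-f$. With $\gamma_w=\log(1/\rho)/k_w$,
$$\|\hat f\|_1^2\ge2^{2\ell}\rho^{2\ell/k_w+2}\ge m^{1-\gamma_w}/64.$$
The numbers $\gamma_w$ have the stated bound and limit.

Since $\mathrm Ef\le3/4$, we have $|\hat h(S)|\ge|\hat f(S)|/3$ for every $S$. The function $h$ has at most $2^{2\ell}\le n$ nonzero coefficients, so $K_n(h)=\|\hat h\|_1\ge\|\hat f\|_1/3$. Theorem 4 proves part 1.

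**The upper bound.** Choose $\theta\in(0,1/2)$ with binary entropy at most $\alpha/2$. There are at most $2^{\alpha d/2}\le\sqrt m$ sets of size at most $\theta d$. By Cauchy–Schwarz, their coefficients have total modulus at most $m^{1/4}$. Theorem 1 bounds the remaining coefficients, so
$$K_n(h)=K_m(h)\le m^{1/4}+\big(2m\,2^{-c_1\theta d/w}\big)^{1/2}.$$
As $m\le2^d$, this gives $K_n(h)^2\le6m^{1-c_\alpha/w}$ with $c_\alpha=\min(c_1\theta,1/2)$. Apply Theorem 5. ∎

For $n\ge2^d$ the proof bounds $\|\hat h\|_1$, so the improved upper bound also holds for the original algorithm of [7]. Exponential error is already necessary at width 2: blocks with $k=1$ have $\|\hat f_1\|_1=3/2$, which gives $W_2(d,2^d)=\Omega((3/2)^d)$.

### 5.2 Small Databases

**Definition 3.** $M_w$ is the infimum of the numbers $M\ge1$ for which $\tau_k(h)=O(k^{-1/M})$ holds uniformly over all $w$-DNFs $h$. The implied constant may depend on $w$ and $M$, but not on $d$.

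**Theorem 7.** Fix $w\ge2$ and $\varepsilon$, and let $\delta=\delta(n)$ satisfy $\log(1/\delta)=n^{o(1)}$. Then, as $n\to\infty$,
$$W_w(n)=n^{1-1/M_w+o(1)}.$$
Moreover $2w-1<M_w=O(w\log w)$. The bound $M_w=O(w)$ holds if and only if the width form of Mansour's conjecture is true.

Both sides of the identity are controlled by one parameter. For a function $f$ on the cube, put $F_p(f)=\sum_S|\hat f(S)|^p$. Let $p_w$ be the least $p\in[1,2]$ such that $F_p(f)\le1$ for every $w$-CNF $f$. This minimum exists because each $F_p(f)$ is continuous and non-increasing in $p$, and $F_2(f)\le1$.

**Lemma 4.** We have $p_w>2-1/w$. Also $\sup_hK_n(h)=n^{1-1/p_w+o(1)}$, where $h$ ranges over all $w$-DNFs.

*Proof.* Put $q=2^{-w}$. A clause on $w$ variables has one coefficient equal to $1-q$, and $2^w-1$ coefficients of modulus $q$. At $p=2-1/w$, its value of $F_p$ is
$$(1-q)^p+2q(1-q)>1+q(1/w-2q)\ge1.$$
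This proves the first claim.

Next let $p=p_w$, and let $p'\ge2$ be the conjugate exponent. A feasible vector in Definition 1 has $\sum a_S^{p'}\le n$. Hölder's inequality gives $K_n(f)\le n^{1-1/p}$ for every $w$-CNF $f$. Hence $K_n(1-f)\le n^{1-1/p}+1$.

Finally, let $1<p<p_w$, and choose a $w$-CNF $f$ with $F_p(f)>1$. Let $f^{\otimes j}$ be the product of $j$ copies of $f$ on disjoint variables. Then $F_p(f^{\otimes j})$ grows exponentially in $j$, while its coefficients take only polynomially many distinct moduli. So some $g=f^{\otimes j}$ has $k$ coefficients of a common modulus $\lambda$ with $k\lambda^p\ge2$. In particular $k\ge2$.

Given $n$, put $i=\lfloor\log_kn\rfloor$. The function $g^{\otimes i}$ has at least $k^i$ coefficients of modulus $\lambda^i\ge k^{-i/p}$, and $k^i\le n$. Consequently
$$K_n(1-g^{\otimes i})\ge k^{i(1-1/p)}-1\ge(n/k)^{1-1/p}-1.$$
Since $k$ does not depend on $n$, letting $p$ approach $p_w$ completes the proof. ∎

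**Lemma 5.** We have $p_w<2$ and $M_w=p_w/(2-p_w)$. Every $w$-DNF $h$ satisfies
$$\tau_{k+1}(h)\le k^{-1/M_w}\qquad\text{for all }k\ge1.\tag{3}$$

*Proof.* Suppose $M$ is admissible in Definition 3. For $j\ge2$,
$$\lambda_j^2\le\tau_{\lfloor j/2\rfloor}(h)/\lceil j/2\rceil=O(j^{-1-1/M}).$$
By (1) with $k=n$, it follows that $K_n(h)=O(n^{(1-1/M)/2}\log n)$ uniformly in $h$. Lemma 4 then gives $2-2/p_w\le1-1/M$. Theorem 2 provides an admissible $M$. Hence $p_w<2$ and $M_w\ge p_w/(2-p_w)$.

Conversely, put $p=p_w$ and $f=1-h$. Since $F_p(f)\le1$, the $k$-th largest coefficient of $f$ has modulus at most $k^{-1/p}$. Therefore
$$\tau_k(f)\le k^{-(2-p)/p}F_p(f)\le k^{-(2-p)/p}.$$
The coefficients of $h$ and $f$ have equal moduli except at $S=\emptyset$, so $\tau_{k+1}(h)\le\tau_k(f)$. This proves the reverse inequality for $M_w$, and also (3). ∎

*Proof of Theorem 7.* By Lemmas 4 and 5,
$$\sup_hK_n(h)^2=n^{1-1/M_w+o(1)}.\tag{4}$$
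Theorem 4 gives the lower bound on $W_w(n)$.

For the upper bound, let $n\ge2$ and take $h'$ from Theorem 3 with $\eta=n^{-2}$. It depends on $D\le(w\log n)^{O(w)}$ attributes. For a database of size at most $n$,
$$\|(h-h')*x\|\le n\|h-h'\|\le1.$$
Discard the other attributes, and run Algorithm 1 for $h'$ on the resulting group of order $2^D$. Discarding attributes preserves the size of a database and maps neighbors to neighbors. Since $K_n(h')\le K_n(h)+\sqrt n\|h-h'\|\le K_n(h)+1$, Theorem 5 gives
$$\mathrm{OPT}_n(h)\le\sigma^2(w\log n)^{O(w)}\big(K_n(h)^2+1\big).$$
This bound does not involve $d$. Together with (4) and $\sigma^2=n^{o(1)}$, it proves the formula for $W_w(n)$.

Lemmas 4 and 5 give $M_w>2w-1$. Theorem 2 gives $M_w=O(w\log w)$, and the width form of the conjecture would give $M_w=O(w)$ in the same way.

Conversely, let $0<\eta\le1/2$ and $k=\lceil\eta^{-M_w}\rceil$. By (3), $\tau_{k+1}(h)\le\eta$, and
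$$k+1\le\eta^{-M_w}+2\le\eta^{-M_w-1}.$$
Thus $M_w=O(w)$ implies the width form of the conjecture. ∎

For fixed $\delta$, the size form has a similar interpretation. It asks whether polynomially many users bring the squared error down to a small fraction of $n$.

**Corollary 1.** Fix $\varepsilon$ and $\delta$. The size form of Mansour's conjecture is equivalent to the following statement. For each $\eta>0$ there is $C_\eta$ such that every DNF $h$ with $s\ge2$ terms has $\mathrm{OPT}_n(h)\le\eta n$ for all $n\ge s^{C_\eta}$.

*Proof.* If $\tau_k(h)\le\eta$ and $n\ge k/\eta$, then (1) gives $K_n(h)\le\sqrt k+\sqrt{\eta n}\le2\sqrt{\eta n}$. By (2), $\mathrm{OPT}_n(h)=O(\eta n)$. Conversely, if $\mathrm{OPT}_n(h)\le\eta n$, then Lemma 1 and Theorem 4 give $\tau_n(h)\le120\eta$. Rescale $\eta$ in each direction. ∎

### 5.3 The Exact Exponent for Width Two

**Theorem 8.** Let $p=1.535\ldots$ be the solution of $3^p+3=4^p$. Then $p_2=p$. Under the assumptions of Theorem 7,
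$$W_2(n)=n^{2-2/p+o(1)}=n^{0.697\ldots+o(1)}.$$

*Proof.* A clause on two variables has coefficients of moduli $3/4,1/4,1/4,1/4$. Hence $p_2\ge p$.

Write $F=F_p$. We prove $F(f)\le1$ for every 2-CNF by induction on the number of variables. Constant functions satisfy this bound. The functional $F$ is multiplicative on disjoint variables, and its value on a literal is $t=2^{1-p}$. From $p>1.535$ we get $t<0.6902$ and $t^3<0.329$.

Let $f_0,f_1$ be the two restrictions of $f$ on one variable. The coefficients of $f$ are $(\hat f_0(S)\pm\hat f_1(S))/2$. The inequality $|a+b|^p+|a-b|^p\le2(|a|^p+|b|^p)$, valid for $1\le p\le2$, gives
$$F(f)\le t\,\big(F(f_0)+F(f_1)\big).\tag{5}$$

**Reduction to graphs.** Delete tautologies and repeated clauses. If the formula has a unit clause, it is a literal times a 2-CNF on the other variables, so $F(f)\le t$. We may thus assume that every clause has two distinct variables. If a variable occurs with both signs, then both restrictions on it contain a unit clause, and (5) gives $F(f)\le2t^2<1$.

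Otherwise we can negate variables, which preserves $F$, so that $f$ is the indicator of the independent sets of a graph $\Gamma$. Write $F(\Gamma)$ for its value. Let $z$ be a vertex of degree $D$, and obtain $\Gamma'$ by deleting $z$ and its neighbors. Then (5) becomes
$$F(\Gamma)\le tF(\Gamma-z)+t^{1+D}F(\Gamma').\tag{6}$$
If $D\ge3$, the right side is at most $t+t^4<1$. By multiplicativity, it remains to treat the path $P_j$ and the cycle $C_j$ on $j$ vertices.

**Small graphs.** We have $F(P_0)=F(P_1)=F(P_2)=1$. Direct computation gives the following values.

| Graph | Nonzero moduli of coefficients | $F$ |
|---|---|---|
| $P_3$ | $5/8$, $3/8$, and $1/8$ six times | $<0.955$ |
| $P_4$ | $1/2$, $1/4$ twice, and $1/8$ eight times | $t/2+t^2/2+t^3<0.92$ |
| $C_3$ | $1/2$, and $1/4$ four times | $t/2+t^2<0.83$ |

**Longer paths.** Applying (6) at the fourth vertex of $P_5$ gives
$$F(P_5)\le tF(P_3)+t^3<0.989.$$
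For $j\ge6$, apply it at the fifth vertex and use the induction hypothesis:
$$F(P_j)\le tF(P_4)F(P_{j-5})+t^3F(P_3)F(P_{j-6})<0.92t+0.955t^3<0.955.$$

**Longer cycles.** For $j\ge4$, inequality (6) gives $F(C_j)\le tF(P_{j-1})+t^3F(P_{j-3})$. For $j\ne6$ this is below $0.955t+t^3<1$. For $j=6$ it is below $0.989t+0.955t^3<1$.

This completes the induction, so $p_2=p$. Lemma 5 and Theorem 7 give the error exponent. ∎

In particular, the exponent at width two is attained by the formulas $(z_1\wedge z_2)\vee(z_3\wedge z_4)\vee\cdots$, with the number of terms chosen according to $n$.

## 6 Conclusion

For large databases, bounded width saves a factor $2^{\Theta(d/w)}$ in the worst-case error of a generalized marginal. For small databases, the optimal error exponent and the optimal exponent of Fourier concentration determine each other.

Two constants remain unknown: the leading constant in $\Theta(d/w)$, which is asymptotically at most $5/4$, and the value of $M_w$ for $w\ge3$. At width two a single clause determines $p_w$. If this holds at every width, Mansour's conjecture follows.
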